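# The Exponential Data Cost of Robust Safety Certificates for Polynomial Systems under Bounded Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a trajectory must be to certify robust safety of an unknown discrete-time input-affine polynomial system. The system has $n\ge3$ states, its drift is known only to vanish at the origin and have degree at most $d\ge2$, and its disturbance satisfies $\|w\|^2\le\delta$. Consider invariance of the unit ball, with the experiment confined to that ball. For every plant, an experiment that succeeds for all admissible disturbances needs $\exp((2-o(1))(n-1)(\delta/4)^{1/d})$ samples as $\delta\to0$, whatever controller and certificate are used. For fully actuated plants, and inputs designed with knowledge of the plant, this exponent is attained up to a factor polynomial in $n$. We also show that the matrix inequality of Akbarzadeh, Ashoori and Lavaei reaches $\delta$ of order $n^{-d}$ on such plants, and no higher order at any data length. With polynomially many samples, that level can be improved by a factor of order $(\ln n)^d$ and no more.

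## I. Introduction

Data-driven barrier certificates prove safety without a model, and their practical value depends on how much data they need. Gridding methods use exponentially many samples in the state dimension. Methods based on one sufficiently rich trajectory are regarded as the economical alternative; see the survey [2].

Akbarzadeh, Ashoori and Lavaei [1] give such a method for input-affine polynomial systems with unknown-but-bounded disturbances. They require only a degree bound, and their dictionary contains every monomial up to that degree. For fixed degree, their rank condition asks for polynomially many samples. It does not say which disturbance levels can then be certified. Sharper treatments of the noise exist, including one multiplier per sample [3] and Frobenius-norm bounds [4]. This raises the question of how much any refinement could gain.

The closest earlier lower bounds concern worst-case identification of linear systems. Dahleh, Theodosopoulos and Tsitsiklis [5] found the exponential rate for finite impulse response models; see also [6]. Our lower bound adapts their idea of counting the perturbations that a record cannot detect. Peregudin and Dinh [7] recently obtained exact noise limits for scalar stabilization experiments, and we adopt their convention that the experiment may use knowledge of the plant while the certificate may not. Exponential lower bounds are also known for poorly controllable linear systems with stochastic noise [8]. Ours persist under full actuation.

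There are related results in approximation theory. Sampling sets with dimension-free norming constants on the polydisc are exponentially large [9], although the bases in the upper and lower bounds there do not match. Polynomially many random points approximate the maximum of a form on the sphere within a factor of order $(n/\ln n)^{d/2}$; see [10], [11]. In these works the sampling points are chosen exactly. Along a trajectory, the disturbance moves the points as well as the measured values.

**Primary Contributions.** For experiments confined to a ball, we prove three results.

- Theorem 1 is an exponential lower bound for all plants and controllers. It applies to every record whose disturbance stays a fixed factor below the declared bound.
- Theorem 2 shows that its rate is exact for fully actuated plants. This holds for every $\delta<1/4$ on undisturbed records, and asymptotically as $\delta\to0$ against all disturbances.
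- Theorem 3 finds the order of the largest disturbance level accepted by the conditions of [1]. Constant per-sample multipliers do not improve that order.

To our knowledge, these are the first matching exponential bounds for certifying safety of polynomial systems from data.

## II. System Description

### A. Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, and $\mathbb B$ for the closed unit ball of $\mathbb R^n$. Throughout, $n\ge3$, $d\ge2$, $0<\delta<1$ and $\varepsilon=\sqrt\delta$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $d$, and $o(1)$ refers to $\delta\to0$, uniformly in $n$.

Let $\mathcal P$ be the space of real polynomials of degree at most $d$ that vanish at the origin. Its dimension is $N=\binom{n+d}{d}-1$, and $\|p\|_\infty=\max_{\mathbb B}|p|$. We use three classical inequalities for polynomials of degree at most $d$.

- *Kellogg* [12]: $\|\nabla p\|\le d^2\|p\|_\infty$ on $\mathbb B$. Applying this twice gives $\|\nabla^2p\|\le d^4\|p\|_\infty$.
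- *Markov* [13]: if $|\varphi|\le1$ on $[-h,h]$, then $|\varphi'|\le d^2/h$ there.
- *Chebyshev* [13]: if also $h\le1$, then $|\varphi(1)|\le C_d(1/h)$, where $C_d$ is the Chebyshev polynomial of degree $d$.

For $\Lambda>1$, define
$$h(\Lambda)=\frac1{\cosh(d^{-1}\operatorname{arcosh}\Lambda)},\qquad \beta(\Lambda)=\coth(d^{-1}\operatorname{arcosh}\Lambda).$$
Then $C_d(1/h)=\Lambda$ and $1-h^2=\beta^{-2}$. Since $\cosh(da)\ge\cosh^d a$, we have $h\ge\Lambda^{-1/d}$. Consequently,
$$\ln\beta(\Lambda)\ge\tfrac12\Lambda^{-2/d},\qquad \ln\beta(\Lambda)\sim2(2\Lambda)^{-2/d}\quad(\Lambda\to\infty).\tag{1}$$

### B. Discrete-Time Input-Affine Polynomial Systems

As in [1], a *plant* is a system
$$\Theta:\quad x^+=A\mathcal R(x)+B\mathcal G(x)u+w,\qquad\|w\|^2\le\delta.$$
The vector $\mathcal R(x)$ lists all monomials of degrees $1,\dots,d$, and $\mathcal G(x)$ is a fixed polynomial matrix. Nothing is known about $A$ and $B$, and the input is unconstrained. The plant is *fully actuated* if $\mathcal G=I_n$ and $B$ is invertible.

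A *record* of length $T$ consists of $x(0),\dots,x(T)$ and $u(0),\dots,u(T-1)$. A pair $(A',B')$ has residuals
$$w'(t)=x(t+1)-A'\mathcal R(x(t))-B'\mathcal G(x(t))u(t).$$
It is *consistent* with the record if $\|w'(t)\|\le\varepsilon$ for all $t<T$.

A specification $\Upsilon=(X_0,X_1)$ gives the initial and unsafe sets. If a state set $X$ is prescribed, we include its complement in $X_1$. Our benchmark is
$$\Upsilon_r:\quad X_0=\{\|x\|<r\},\qquad X_1=\{\|x\|\ge1\},\qquad0<r\le1.$$
The next definition follows the informativity viewpoint of [14].

**Definition 1.** A record is *informative* for $\Upsilon$ if one controller keeps all trajectories from $X_0$ outside $X_1$, for every consistent plant and every admissible disturbance. The controller may be discontinuous and may have memory.

Any sound method that uses only the record, the dictionaries and $\delta$ can succeed only on informative records.

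**Definition 2.** Consider records of $\Theta$ that start at the origin, stay in $\mathbb B$ and are informative for $\Upsilon_1$.

- The *undisturbed length* $T_0(\Theta)$ is the least length of such a record with $w\equiv0$. Consistency is still judged with the bound $\delta$.
- The *guaranteed length* $T_*(\Theta)$ is the least $T$ for which a causal input rule, possibly depending on $\Theta$, produces such a record for every admissible disturbance.

A length is infinite if no such record or rule exists. Clearly $T_0\le T_*$.

### C. Robust Control Barrier Certificates

A robust control barrier certificate (R-CBC) [1, Def. 3] is a function $\mathcal B\ge0$ with $\mathcal B\le\gamma_1$ on $X_0$ and $\mathcal B\ge\gamma_2>\gamma_1>0$ on $X_1$. Wherever $\mathcal B<\gamma_2$, its controller must ensure
$$\mathcal B(x^+)\le\lambda\mathcal B(x)+\rho\|w\|^2,$$
where $\lambda\in(0,1]$, $\rho\ge0$ and $\rho\delta\le(1-\lambda)\gamma_2$.

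Let $\mathbb R_0,\mathbb G_0,\mathbb U_0,\mathbb X_1$ have columns $\mathcal R(x(t))$, $\mathcal G(x(t))u(t)$, $u(t)$ and $x(t+1)$, respectively. Put $\hat{\mathbb R}=[\mathbb R_0;\mathbb G_0]$ and $\tilde{\mathbb R}(x)=[\mathbb R_0;\mathcal G(x)\mathbb U_0]$, and choose $\mathbb L(x)$ with $\mathcal R(x)=\mathbb L(x)x$.

The conditions of [1, Thm. 2], which we call **(C)**, ask that $\mathcal B(x)=x^\top Px$, with $P\succ0$, satisfy the two level-set inequalities. They also require $(1+1/\pi)\|P\|\delta\le(1-\lambda)\gamma_2$ for a parameter $\pi>0$. Finally, on $\{\mathcal B<\gamma_2\}$ there must be $\mathcal H(x)$ and $\alpha(x)>0$ with $\mathbb R_0\mathcal H=\mathbb LP^{-1}$ and
$$(1+\pi)\|P^{1/2}\mathcal H^\top\tilde{\mathbb R}^\top b\|^2\le\lambda a^\top P^{-1}a+\alpha\big(\|\mathbb X_1^\top a-\hat{\mathbb R}^\top b\|^2-T\delta\|a\|^2\big)\tag{2}$$
for all vectors $a,b$. Inequality (2) is the Schur complement form of the matrix inequality in [1]. The controller is $u=\mathbb U_0\mathcal H(x)Px$.

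Suppose that $(A',B')$ satisfies $\sum_tw'(t)w'(t)^\top\preceq T\delta I$, as every consistent pair does. Its closed loop is $x^+=M(x)x+w$ with $M=[A'\ B']\tilde{\mathbb R}\mathcal HP$. Taking $b=[A'\ B']^\top a$ in (2) gives $(1+\pi)MP^{-1}M^\top\preceq\lambda P^{-1}$, equivalently $(1+\pi)M^\top PM\preceq\lambda P$. By Young's inequality, (C) therefore yields an R-CBC, and hence safety, for every such pair.

> **Problem 1.** Determine $T_0$ and $T_*$ in terms of $n$, $d$ and $\delta$. Determine how far the disturbance level accepted by (C) can be improved with polynomially many samples.

## III. Data Requirements of R-CBCs and Safety Controllers

We begin with the lower bound. Its specification may have any number of unsafe regions.

**Theorem 1 (Lower bound).** *Suppose that $X_0\supseteq\{\|x\|<r\}$ and that every closed ball of radius one meets $X_1$. Let any plant produce a record with $\|x(t)\|\le\bar r$ and $\|w(t)\|\le\sigma\varepsilon$ for $t<T$, where $0\le\sigma<1$. Put*
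$$\Lambda=\Big(\frac{\bar r}{r}\Big)^d\frac{1-\varepsilon}{(1-\sigma)\varepsilon}.$$
*If the record is informative, then $\Lambda>1$ and*
$$T\ge\beta(\Lambda)^{n-1}\ge\exp\Big(\frac{n-1}2\Big(\frac r{\bar r}\Big)^2\big((1-\sigma)^2\delta\big)^{1/d}\Big).\tag{3}$$

*Proof.* Fix $\Lambda'>\max\{\Lambda,1\}$, and let $r'<r$ be the radius for which the formula defining $\Lambda$ gives $\Lambda'$. Write $h=h(\Lambda')$ and $\beta=\beta(\Lambda')$. Suppose that $T<\beta^{n-1}$.

Let $v$ be uniform on the unit sphere and let $e$ be a unit vector. The variable $1-(v^\top e)^2$ has density $c\,s^{(n-3)/2}(1-s)^{-1/2}$ on $(0,1)$. Substituting $s=\beta^{-2}y$ gives
$$\Pr(|v^\top e|>h)=\beta^{1-n}\int_0^1c\,y^{(n-3)/2}(1-\beta^{-2}y)^{-1/2}\,dy\le\beta^{1-n}.\tag{4}$$
By the union bound, some unit vector $v$ satisfies $|v^\top x(t)|\le h\|x(t)\|$ for all $t<T$. Define
$$F(x)=\frac{\|x\|^d}{\bar r^d}\,C_d\Big(\frac{v^\top x}{h\|x\|}\Big).$$
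Every power occurring in $C_d$ has the parity of $d$, so $F$ is a homogeneous polynomial of degree $d$. Moreover,
$$|F(x(t))|\le1\quad(t<T),\qquad F(r'v)=\frac{1-\varepsilon}{(1-\sigma)\varepsilon}.$$

For $z\in\mathbb B$, add $(1-\sigma)\varepsilon F(x)z$ to the true drift. The resulting plant is consistent, since its residuals have norm at most $\sigma\varepsilon+(1-\sigma)\varepsilon$.

At the initial state $r'v$, a controller applies the same input to all these plants. Let $y$ be the undisturbed successor of the true plant under this input. With disturbance $\varepsilon z$, the plant indexed by $z$ moves to $y+z$. For some $z$ this point lies in $X_1$, which contradicts informativity.

Hence $T\ge\beta(\Lambda')^{n-1}$. Let $\Lambda'$ decrease to $\max\{\Lambda,1\}$. Since $\beta(\Lambda')\to\infty$ as $\Lambda'\downarrow1$, we obtain $\Lambda>1$ and the first inequality in (3). The second follows from (1). ∎

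**Remark 1.** An experiment guaranteed for all disturbances must succeed when $w\equiv0$, so it obeys (3) with $\sigma=0$. Individual records with extreme disturbances can be more informative. Opposite disturbances of norm $\varepsilon$ at the same state and input determine the dynamics there exactly. The proof of Theorem 1 also applies unchanged to samples pooled from several trajectories.

**Remark 2.** Allowing a probability of failure does not change the rate. Suppose that a randomized procedure chooses $T$ inputs, stays in $\bar r\mathbb B$ when run on $\Theta$ with $w\equiv0$, and returns a controller for $\Upsilon_r$. Take $\sigma=0$, and draw $v$ and $z=\pm e_1$ uniformly. Run the procedure on the perturbed plant above, with disturbance $-\varepsilon F(x)z$ when $|F(x)|\le1$ and zero otherwise.

By (4), with probability at least $1-T\beta^{1-n}$, the run agrees with the run on $\Theta$ for both signs. The returned controller then fails for at least one sign, because $\|y+e_1\|^2+\|y-e_1\|^2\ge2$. Succeeding with probability $2/3$ on each of these instances therefore requires $T\ge\frac13\beta(\Lambda)^{n-1}$.

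To match Theorem 1, we need points that detect every polynomial. Let $\mu$ be the law of $\varrho\omega$, where $\varrho$ is uniform on $(0,1)$ and $\omega$ is independent and uniform on the unit sphere. Its density on $\mathbb B$ is proportional to $\|x\|^{1-n}$. The next auxiliary estimate uses one-dimensional restriction, as in the Remez inequality of Brudnyi and Ganzburg [15].

**Lemma 1.** *Let $p\in\mathcal P$ with $\|p\|_\infty=1$, and let $\Lambda>1$ and $0<\eta\le1/2$. The set*
$$E=\Big\{x:\ \frac1{2d^2}\le\|x\|\le1-\frac\eta{2d^2},\quad|p(x)|\ge\frac{(1-\eta)^2}\Lambda\Big\}$$
*satisfies $\mu(E)\ge q:=\eta^2\beta(\Lambda)^{-n}/(8d^4\Lambda)$.*

*Proof.* Choose a unit vector $v$ whose ray contains a maximizer of $|p|$ on $\mathbb B$. By Kellogg's inequality, $|p(\varrho v)|\ge1-\eta$ on a subinterval of $[0,1]$ of length $\eta/d^2$. Since $p(0)=0$, this interval lies above $1/(2d^2)$. Its lower half lies below $1-\eta/(2d^2)$. Fix $\varrho$ in that half.

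Write $\omega=sv+\sqrt{1-s^2}\,\zeta$, where $\zeta$ is uniform on the unit sphere of $v^\perp$ and independent of $s$. For fixed $\zeta$, the function
$$\varphi(s)=\tfrac12\sum_{\pm}p\big(\varrho sv\pm\varrho\sqrt{1-s^2}\,\zeta\big)$$
is a polynomial of degree at most $d$, and $|\varphi(1)|\ge1-\eta$. With $h=h(\Lambda)$, Chebyshev's inequality gives $\max_{[-h,h]}|\varphi|\ge(1-\eta)/\Lambda$. By Markov's inequality, $|\varphi|\ge(1-\eta)^2/\Lambda$ on a subinterval of $[-h,h]$ of length $\eta h/d^2$.

The density of $s$ is $c_n(1-s^2)^{(n-3)/2}$ with $c_n\ge1/2$, so it is at least $\beta^{-n}/2$ on $[-h,h]$. On the subinterval just found, at least one of the two points defining $\varphi(s)$ belongs to $E$. These two points have the same distribution. Therefore
$$\mu(E)\ge\frac\eta{2d^2}\cdot\frac{\eta h}{d^2}\cdot\frac{\beta^{-n}}2\cdot\frac12\ge q,$$
because $h\ge1/\Lambda$. ∎

Call $\xi_1,\dots,\xi_J\in(1-a)\mathbb B$ a *$(K,a)$-norming set* if
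$$\|p\|_\infty\le K\max_j|p(x_j)|\qquad\text{whenever }p\in\mathcal P\text{ and }\|x_j-\xi_j\|\le a\text{ for all }j.$$
Under disturbances we need $a=\varepsilon$ and $K<1/\varepsilon$. A Lipschitz estimate does not suffice, since moving a point can change $p$ by more than the level to be detected. Part (ii) below shows that this movement nevertheless has no cost in the leading exponent.

**Lemma 2.**

*(i) For $\Lambda>1$ and $0<\eta<1/3$, there is a $(\Lambda/(1-3\eta),0)$-norming set with $J\le\lceil q^{-1}N\ln(3\Lambda/\eta)\rceil$, where $q$ is as in Lemma 1.*

*(ii) For $\varepsilon\le\varepsilon_0(d)$ and $\eta=\varepsilon^{1/8}$, there is a $(K,\varepsilon)$-norming set with*
$$K=\frac1{(1+\eta)\varepsilon},\qquad\ln J\le(2+o(1))\,n(\delta/4)^{1/d}+O(\ln(n/\varepsilon)).$$

*Proof.* For $0<\nu<1$, the unit sphere of $(\mathcal P,\|\cdot\|_\infty)$ has a $\nu$-net with at most $(3/\nu)^N$ elements. Assign to each element a set of $\mu$-measure at least $q'$. By the union bound,
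$$J=\lceil N\ln(3/\nu)/q'\rceil\tag{5}$$
independent samples from $\mu$ meet all these sets with positive probability. Samples lying in none of the sets can be discarded.

(i) Use the sets from Lemma 1 and $\nu=\eta/\Lambda$. Every unit-norm polynomial then has a sample value of modulus at least $((1-\eta)^2-\eta)/\Lambda\ge(1-3\eta)/\Lambda$.

(ii) All estimates below hold for sufficiently small $\varepsilon$, depending only on $d$. Put
$$s=\varepsilon^{2/3},\qquad\Lambda=\frac{(1-\eta)^2}{(1+3\eta)\varepsilon}.$$
Fix $p$ with $\|p\|_\infty=1$ and take $E$ from Lemma 1, so that $|p|\ge(1+3\eta)\varepsilon$ on $E$. Call $\xi\in(1-\varepsilon)\mathbb B$ *good* if $|p|\ge(1+2\eta)\varepsilon$ throughout $\xi+\varepsilon\mathbb B$. Define
$$\Phi_\pm(\xi)=\xi\pm s\nabla p(\xi).$$
Since $sd^2+\varepsilon\le\eta/(2d^2)$, the sets $E$ and $\Phi_\pm(E)$ lie in $(1-\varepsilon)\mathbb B$.

A point of $(1-\varepsilon)\mathbb B$ with $|p|\ge(d^2+2)\varepsilon$ is good, by Kellogg's inequality. A point of $E$ with $\|\nabla p\|\le\eta/2$ is also good, because $p$ varies by at most $\eta\varepsilon/2+d^4\varepsilon^2/2\le\eta\varepsilon$ around it.

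Let $E'$ consist of the points of $E$ that are not good. On $E'$ we thus have $|p|<(d^2+2)\varepsilon$ and $\|\nabla p\|>\eta/2$. Since $s\eta^2=\varepsilon^{11/12}$, Taylor's formula gives
$$|p(\Phi_\pm\xi)|\ge s\big(1-\tfrac12d^4s\big)\|\nabla p(\xi)\|^2-|p(\xi)|\ge\frac{s\eta^2}8-(d^2+2)\varepsilon\ge(d^2+2)\varepsilon.$$
Hence both $\Phi_+(E')$ and $\Phi_-(E')$ consist of good points.

The first-order changes of measure under the two maps cancel. Both maps are injective on $\mathbb B$, since $sd^4<1$. Their Jacobians $D_\pm=\det(I\pm s\nabla^2p)$ are positive, and on $E$,
$$D_+D_-\ge(1-d^8s^2)^n,\qquad\|\Phi_+\xi\|\,\|\Phi_-\xi\|\le\|\xi\|^2+s^2\|\nabla p(\xi)\|^2\le(1+4d^8s^2)\|\xi\|^2.$$
If $m$ denotes the density of $\mu$, it follows that
$$m(\Phi_+\xi)D_+\cdot m(\Phi_-\xi)D_-\ge e^{-6d^8s^2n}\,m(\xi)^2.$$
The arithmetic–geometric mean inequality and a change of variables now give
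$$\mu(\Phi_+E')+\mu(\Phi_-E')\ge2e^{-3d^8s^2n}\mu(E').$$
One of $E'$ and $E\setminus E'$ has measure at least $q/2$. The good points therefore have measure at least $q'=\frac12e^{-3d^8s^2n}q$.

Apply (5) with $\nu=\eta\varepsilon$. For each unit-norm polynomial, there is then an index $j$ such that its modulus is at least $(1+\eta)\varepsilon$ throughout $\xi_j+\varepsilon\mathbb B$. Finally,
$$\ln J\le n\ln\beta(\Lambda)+3d^8n\varepsilon^{4/3}+O(\ln(n/\varepsilon)).$$
Since $\Lambda\sim1/\varepsilon$ and $\varepsilon^{4/3}=o(\varepsilon^{2/d})$, the claim follows from (1). ∎

A fully actuated plant, with drift $f=A\mathcal R$, can visit such a set along one trajectory.

> **Algorithm 1 (Experiment).** Given $\xi_1,\dots,\xi_J$, start at $x(0)=0$ and apply $u=B^{-1}(y-f(x))$, so that $x^+=y+w$. Use the sequence $y=\xi_1,0,\xi_2,0,\dots,\xi_J,0$.

The record has length $2J$. Writing $x_j=x(2j-1)$ and $z_j=x(2j)$, we have $\|x_j-\xi_j\|\le\varepsilon$ and $\|z_j\|\le\varepsilon$.

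**Theorem 2 (Sharp data length).** *Let $\Theta$ be fully actuated.*

*(a) Let $\delta<1/4$ and $\beta=\beta(\delta^{-1/2}-1)$. For a constant $C$ depending only on $d$ and $\delta$,*
$$\beta^{n-1}\le T_0(\Theta)\le Cn^{d+2}(\ln n)\,\beta^n.$$

*(b) As $\delta\to0$, uniformly in $n$ and $\Theta$,*
$$\ln T_*(\Theta)=(2+o(1))\,n\,(\delta/4)^{1/d}+O(\ln n).$$

*For the records giving the upper bounds, the consistent plants share a controller and an R-CBC for each $\Upsilon_r$ with $r<1$.*

*Proof.* Both lower bounds follow from Theorem 1 with $r=\bar r=1$ and $\sigma=0$, together with (1).

For the upper bounds, run Algorithm 1. In terms of the input variable $y$, a pair $(A',B')$ has dynamics
$$x^+=g(x)+My+w,\qquad M=B'B^{-1},\qquad g=A'\mathcal R-Mf\in\mathcal P^n.$$
Consistency means that
$$\|g(x_j)-z_j\|\le\varepsilon,\qquad\|g(z_{j-1})+M\xi_j-x_j\|\le\varepsilon\qquad(1\le j\le J).\tag{6}$$
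We construct $y(x)$ and $0<\theta<1-\varepsilon$ such that every consistent pair satisfies
$$\|g(x)+My(x)\|\le\theta\qquad\text{on }\mathbb B.\tag{7}$$

(a) Let $\Lambda_0=(1-\varepsilon)/\varepsilon>1$. Apply Lemma 2(i) with $\eta=(1-1/\Lambda_0)/(8n)$ and $\Lambda=(1-4\eta)\Lambda_0$. Its norming constant satisfies $K<\Lambda_0$. The function $\ln\beta(\cdot)$ is Lipschitz on $[(1+\Lambda_0)/2,\Lambda_0]$, so $\beta(\Lambda)^n\le C\beta(\Lambda_0)^n$. This gives the stated bound on $2J$.

Here $x_j=\xi_j$ and $z_j=0$. Apply the norming inequality to $a^\top g$ for unit vectors $a$. By (6), this proves (7) with $y=0$ and $\theta=K\varepsilon$.

(b) Use Lemma 2(ii), so that $K\varepsilon=1/(1+\eta)$. We use the standard linear recovery argument. For $x\in\mathbb B$, the functional $(p(x_j))_j\mapsto p(x)$ has norm at most $K$ on a subspace of $\ell_\infty^J$. By the Hahn–Banach theorem, there are coefficients such that
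$$p(x)=\sum_jc_j(x)p(x_j)\quad(p\in\mathcal P),\qquad\sum_j|c_j(x)|\le K.$$
Set $y(x)=-\sum_jc_j(x)z_j$. Then $\|y(x)\|\le K\varepsilon<1$, and (6) gives $\|g(x)+y(x)\|\le K\varepsilon$.

In particular, $\|g\|\le2$ on $\mathbb B$, so Kellogg's inequality gives $\|g(z_{j-1})\|\le2d^2\varepsilon$. The second inequality in (6) then yields $\|(M-I)\xi_j\|\le(2d^2+2)\varepsilon$. Apply the norming inequality at the points $\xi_j$ to $(a^\top(M-I)x)^d$, for unit vectors $a$. We obtain
$$\|M-I\|\le K^{1/d}(2d^2+2)\varepsilon\le(2d^2+2)\varepsilon^{1/2}.$$
Thus, for small $\varepsilon$, (7) holds with
$$\theta=(1+\varepsilon^{1/8})^{-1}+(2d^2+2)\varepsilon^{1/2}<1-\varepsilon.$$
If $\delta>1/(200d^4N)$, the term $O(\ln(n/\varepsilon))$ in Lemma 2 is $O(\ln n)$. Otherwise Theorem 3(b), proved independently below, gives $T_*\le4N$ with a quadratic R-CBC.

Finally, (7) makes the open unit ball robustly invariant for every consistent plant. For $r<1$, take
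$$\mathcal B(x)=\max\{\|x\|-\theta,0\}^2,\qquad\gamma_2=(1-\theta)^2,\qquad\rho=1,\qquad\lambda=1-\delta/\gamma_2,$$
and any $\gamma_1$ strictly between $\sup_{X_0}\mathcal B$ and $\gamma_2$. By (7), $\mathcal B(x^+)\le\|w\|^2$ whenever $\mathcal B(x)<\gamma_2$, so $\mathcal B$ is an R-CBC. ∎

We now locate (C) on this scale. For weights $\tau_t\ge0$ summing to one, let $\Sigma_\tau$ be the set of plants whose residuals satisfy
$$\sum_t\tau_tw'(t)w'(t)^\top\preceq\delta I.$$
By Section II-C, (C) certifies all of $\Sigma_\tau$ for $\tau_t=1/T$. An S-procedure with one constant multiplier per sample, as in [3], likewise certifies all of $\Sigma_\tau$ for weights proportional to its multipliers.

**Theorem 3 (Range of the matrix inequality).**

*(a) Let any plant produce a record in $\bar r\mathbb B$, of any length and under any admissible disturbance. If one controller enforces $\Upsilon_r$ on all of $\Sigma_\tau$ for some $\tau$, and in particular if (C) holds for $\Upsilon_r$, then*
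$$\delta\le\frac n{n-1}\Big(\frac{\bar r}r\Big)^{2d}\binom{n+d-1}d^{-1}.$$

*(b) Let $\Theta$ be fully actuated and $\delta\le1/(200d^4N)$. There is an experiment of length $4N$ which, for every admissible disturbance, stays in $\mathbb B$ and satisfies (C), with a suitable $\mathbb L$, for all $\Upsilon_r$ with $r<1$. The controller does not depend on $r$.*

*Proof.* (a) Let $\hat w(t)$ be the residuals of a $\tau$-weighted least-squares fit, and put $\Gamma=\sum_t\tau_t\hat w(t)\hat w(t)^\top$. The normal equations give
$$\sum_t\tau_t\hat w(t)p(x(t))=0\quad(p\in\mathcal P),\qquad\Gamma\preceq\sum_t\tau_tw(t)w(t)^\top.$$
Thus $\operatorname{tr}\Gamma\le\delta$. Choose a unit eigenvector $e$ of $\Gamma$ with eigenvalue at most $\delta/n$, and put $\kappa=\sqrt{\delta(1-1/n)}$.

Write $\|p\|_\tau^2=\sum_t\tau_tp(x(t))^2$. Adding $\pm\kappa p(x)e$ to the fitted drift gives the residual matrix $\Gamma+\kappa^2\|p\|_\tau^2ee^\top$. If $\|p\|_\tau\le1$, both plants belong to $\Sigma_\tau$. Their undisturbed successors from any $x\in X_0$ must both lie in the open unit ball. Hence
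$$\kappa|p(x)|<1\qquad(x\in X_0,\ \|p\|_\tau\le1).\tag{8}$$
In particular, $\|\cdot\|_\tau$ is a norm on $\mathcal P$.

We use the trace identity underlying the Kiefer–Wolfowitz theorem [16]. Let $p_1,\dots,p_D$, with $D=\binom{n+d-1}d$, be a basis of the forms of degree $d$ that is orthonormal for this norm. The $\tau$-average of $\sum_ip_i(x(t))^2$ equals $D$. At some recorded state $\bar x$, therefore, $k:=\sum_ip_i(\bar x)^2\ge D$.

The form $p=k^{-1/2}\sum_ip_i(\bar x)p_i$ has $\|p\|_\tau=1$ and $p(\bar x)\ge\sqrt D$. Apply (8) at $(r'/\bar r)\bar x$ and let $r'\uparrow r$. This gives $\kappa(r/\bar r)^d\sqrt D\le1$, as claimed.

(b) We use the exchange argument from D-optimal design; see [17]. Choose $\zeta_1,\dots,\zeta_{2N}\in\mathbb B$ to maximize the determinant of $Q=\sum_j\mathcal R(\zeta_j)\mathcal R(\zeta_j)^\top$. The maximum is positive.

Adjoin any $x\in\mathbb B$, and put $Q'=Q+\mathcal R(x)\mathcal R(x)^\top$. The $2N+1$ scores $\mathcal R^\top Q'^{-1}\mathcal R$ sum to $N$. Deleting a point multiplies $\det Q'$ by one minus its score. By maximality, $x$ has the smallest score, which is thus at most $1/2$. This score equals $k/(1+k)$, where $k=\mathcal R(x)^\top Q^{-1}\mathcal R(x)$. Hence $k\le1$, and Cauchy–Schwarz gives
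$$\|p\|_\infty^2\le\sum_jp(\zeta_j)^2\qquad(p\in\mathcal P).$$

Run Algorithm 1 with $\xi_j=(1-\varepsilon)\zeta_j$. The record stays in $\mathbb B$, and $\|x_j-\zeta_j\|\le2\varepsilon$. Put $V=[\mathcal R(x_1)\ \cdots\ \mathcal R(x_{2N})]$. For $p=c^\top\mathcal R$,
$$\|V^\top c\|\ge\big(1-2d^2\sqrt{2N\delta}\big)\|p\|_\infty\ge\tfrac12\|p\|_\infty.$$
So $V$, and hence $\mathbb R_0$, has full row rank.

Take $\mathbb L(x)=\int_0^1\mathcal R'(sx)\,ds$, where $\mathcal R'$ is the Jacobian. Then $\mathbb L(x)x=\mathcal R(x)$ and $\|\mathbb L(x)^\top c\|\le d^2\|p\|_\infty$ on $\mathbb B$. Let the rows of $\mathcal H(x)$ at odd times form $V^\top(VV^\top)^{-1}\mathbb L(x)$, and let its other rows vanish. Then $\mathbb R_0\mathcal H=\mathbb L$ and, on $\mathbb B$,
$$\|\mathcal H(x)\|=\max_{c\ne0}\frac{\|\mathbb L(x)^\top c\|}{\|V^\top c\|}\le2d^2.$$

The columns of $\mathbb X_1$ at odd times are the $z_j$, so $\|\mathbb X_1\mathcal H\|\le2d^2\sqrt{2N\delta}$. Also $\tilde{\mathbb R}=\hat{\mathbb R}$. With $\Delta=\mathbb X_1^\top a-\hat{\mathbb R}^\top b$, we obtain
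$$2\|\mathcal H^\top\tilde{\mathbb R}^\top b\|^2=2\|(\mathbb X_1\mathcal H)^\top a-\mathcal H^\top\Delta\|^2\le16d^4\big(2N\delta\|a\|^2+\|\Delta\|^2\big).$$
Since $T=4N$ and $96d^4N\delta\le1/2$, inequality (2) holds with $P=I$, $\pi=1$, $\lambda=1/2$ and $\alpha=16d^4$. The remaining conditions hold with $\gamma_1=r^2$ and $\gamma_2=1$, because $2\delta\le1/2$. ∎

**Corollary 1 (Room for improvement).** *Fix $d\ge2$ and $r<1$. Consider fully actuated plants, the specification $\Upsilon_r$ and records in $\mathbb B$, as $n\to\infty$. Constants may depend on $d$ and $r$.*

*(i) The supremum of the levels $\delta$ at which (C) can hold, over all data lengths, is of order $n^{-d}$.*

*(ii) For a sequence $\delta=\delta(n)$, there are experiments of length polynomial in $n$ that are informative for every admissible disturbance if and only if $\delta\,(n/\ln n)^d$ stays bounded.*

*Proof.* Part (i) is Theorem 3. If $T\le n^a$, then (3) with $\sigma=0$ gives
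$$\delta\le\Big(\frac{2a\ln n}{r^2(n-1)}\Big)^d.$$
Conversely, if $n\delta^{1/d}/\ln n$ stays bounded, Theorem 2(b) makes $T_*$ polynomial in $n$. ∎

With a known model, the same plants can be kept safe for every $\delta<1$.

## IV. Case Studies

**Redundant dictionaries.** Consider the linear plant $x^+=2x+u+w$ with $n=100$ and $\delta=10^{-2}$, and records in $\mathbb B$. For $\Upsilon_1$ and $\sigma=0$ we have $\Lambda=9$. The table shows the effect of the degree bound supplied to the designer.

| $d$ | Dictionary size $N$ | $\beta(9)$ | Lower bound on $T_0$ and $T_*$ | Upper bound on $\delta$ for (C), as $r\uparrow1$ |
|---|---|---|---|---|
| 2 | 5,150 | $\sqrt5/2$ | $6\times10^{4}$ | $2.1\times10^{-4}$ |
| 3 | 176,850 | $3/\sqrt5$ | $4\times10^{12}$ | $5.9\times10^{-6}$ |
| 4 | 4,598,125 | $(1+\sqrt5)/2$ | $4\times10^{20}$ | $2.3\times10^{-7}$ |

The plant is the same in every row. The additional data are needed only to rule out terms that are absent.

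**A single-input plant.** The rate in Theorem 2(a) can be attained without full actuation. Let $Se_i=e_{i+1}$ for $i<n$ and $Se_n=0$, and consider
$$x^+=(Sx+be_1)u+w,\qquad u\in\mathbb R,$$
with any dictionary $\mathcal G$ containing $1,x_1,\dots,x_n$. The points used in Theorem 2(a) are sampled from $\mu$, so we may assume that all their coordinates are nonzero. Choose $b>0$ smaller than the moduli of all these coordinates.

For one such point $\xi=(\xi^1,\dots,\xi^n)$, let $y_k=(\xi^{n-k+1},\dots,\xi^n,0,\dots,0)$. Then $y_{k+1}=Sy_k+\xi^{n-k}e_1$. Without disturbance, one step leads from the origin to any multiple of $y_1$. One step also leads from $(b/\xi^{n-k})y_k\in\mathbb B$ to any multiple of $y_{k+1}$.

The plant therefore reaches $\xi=y_n$ in $n$ steps inside $\mathbb B$, after which $u=0$ returns it to the origin. Repeating this for all points forces $\|A'\mathcal R(\xi_j)\|\le\varepsilon$ for every consistent pair. As in Theorem 2(a), the controller $u=0$ is then certified. For this plant, and $\delta<1/4$,
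$$\beta^{n-1}\le T_0\le Cn^{d+3}(\ln n)\,\beta^n,\qquad\beta=\beta(\delta^{-1/2}-1).$$

## V. Conclusion

When only a degree bound is known and the experiment stays in a fixed ball, guaranteed safety certification at a fixed disturbance level needs exponentially many samples. For fully actuated plants on the unit ball, we found the exact base for undisturbed records and the exact small-$\delta$ exponent under arbitrary disturbances. On this benchmark, the conditions of [1] are within a factor of order $(\ln n)^d$ of the best level attainable from polynomially many samples.

Our upper bounds concern the information in a record. They use knowledge of the plant to design the experiment and make no claim of computational efficiency. Matching experiments designed without that knowledge, and the exact base of $T_*$ at fixed $\delta$, remain open.
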